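# Distributed Model-Based Diffusion: Minimax-Optimal Contraction under Delay

Claude

*Autonomous unpublished manuscript*

*Distributed Model-Based Diffusion (DMBD) plans for a team of agents by letting each agent sample its own actions against delayed copies of its peers' plans. The existing guarantee gives contraction to a noise floor that grows with latency, under a coupling condition that tightens with the condition number. We prove that, at low temperature, DMBD contracts linearly to the exact solution whenever the coupling matrix $C$ has spectral radius $\rho(C)<1$. Smoothness, convexity, a shared cost, and bounded latency are all unnecessary. With $n$ samples per step, the remaining RMS error is $e^{-\Theta(n)}$. For a common latency bound $\tau$, the contraction factor over $N$ steps can be made arbitrarily close to $\rho(C)^{\lceil N/(\tau+1)\rceil}$. A matching lower bound shows that neither this factor nor the threshold can be improved, even by agents that search their own actions exhaustively.*

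## 1 Introduction

Sampling-based optimizers suit multi-robot planning because they need only cost evaluations. Distributed Model-Based Diffusion (DMBD) [2] divides the sampling among the robots, so that each searches a smaller space. In exchange, each robot optimizes against plans that its peers have already revised.

Golembeski, Gibson, Gross, Kousik, and Mazumdar [1] gave the first convergence analysis of DMBD. Their error bound contains a smoothing bias, a latency term, and a sampling term of order $n^{-1/2}$. It applies on the event that all iterates stay in a convex region, and it contracts only if the coupling is smaller than the inverse of a condition number.

We determine how much coupling DMBD tolerates and how fast it can contract. The contributions are:

- Linear contraction to the exact solution under $\rho(C)<1$, with exponentially small failure probability and an unconditional RMS bound (Theorem 3.4). The argument extends to unbounded latency (Corollary 3.4.1).
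- A lower bound for all methods that search their own block against delayed peer blocks. It matches the threshold and the rate for every coupling matrix and every pattern of link delays (Theorem 5.1).
- Proof that the exponential dependence on the sample size is sharp (Proposition 5.2).
- In the setting of [1], at any temperature, a weaker coupling condition and a noise floor without a latency term (Proposition 3.5).

## 2 Background and Related Work

There are $M$ agents. Agent $m$ controls the block $x_m\in\mathbb R^{d_m}$ of $x\in\mathbb R^d$. Its cost is $J_m(z,v)$, where $z$ is its own block and $v$ collects its peers' blocks. The shared-cost problem of [1] is the case $J_1=\dots=J_M=J$. We count steps forward, so our $t$ is $N-i$ in the notation of [1].

**2.1 Single-Agent Model-Based Diffusion.** One step of Model-Based Diffusion (MBD) [3] on a cost $f$ draws independent samples $y_1,\dots,y_n\sim\mathcal N(x,\sigma^2I)$ and sets

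$$\bar y=\frac{\sum_l y_l\,e^{-f(y_l)/\lambda}}{\sum_l e^{-f(y_l)/\lambda}},\qquad x^+=(1-\omega)x+\omega\bar y. \tag{1}$$

Here $\lambda>0$ is the temperature, and $\omega$ is the normalized step size $\eta/(1-\bar\alpha)$ of [1]. We fix $\omega\in(0,1]$. The original MBD step is $\omega=1$.

**2.2 Related Methods.** For a single agent, Luo, Xu, and Rabitz [4] proved linear convergence of (1) for costs lying between two quadratics, by shrinking the variance and the temperature geometrically. Yi, Pan, Shi, and Qu [5] also anneal both parameters, for costs with a smooth convex core. Our schedule follows this idea. Fiedler and Borghi [6] treat general nonsmooth costs at fixed variance. Their explicit sample bound is of order $\varepsilon^{-d}N/\delta$ for accuracy $\varepsilon$ and failure probability $\delta$. These works involve neither coupling nor delay. Our Lemma 3.2 is a finite-sample form of the quantitative Laplace principle [7].

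Spectral conditions and nested boxes are classical tools for asynchronous iterations [8,9], and rates under bounded and unbounded delay appear in [10]. Inexact best response with delay is analyzed for convex games in [11]. We use the nested-box argument and show that a single sampling step sustains it, at every scale, on nonconvex costs.

The lower bound uses the technique of hiding a chain of random directions [12,13]. Chain lower bounds with delay are known for gradient oracles [14]. Here the chain must stay hidden from an agent that sees its entire block, and it must respect a prescribed, possibly asymmetric, coupling matrix.

**2.3 Distributed Model-Based Diffusion.** All agents run Algorithm 1 in parallel from a fixed point $x^0$. We put $x^t=x^0$ for $t<0$.

**Algorithm 1** DMBD, agent $m$

```
1: for t = 0 to N-1 do
2:     v ← the most recent blocks received from the peers
3:     x_m^{t+1} ← Eq. (1) with x = x_m^t, f = J_m(·, v), σ = σ_t, λ = λ_t
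4:     send x_m^{t+1} to the peers
5: end for
```

In [1], each smoothed block objective is $a$-strongly convex and $\beta$-smooth on a ball, with $\eta<1/\beta$ and $q=\sqrt{1-\eta a}$. Contraction [1, Thm. 3.6 and Cor. 3.6.1] requires $q+(1+q)\sum_jC_{mj}<1$ for every agent and step. This forces

$$\sum_jC_{mj}<\frac{1-q}{1+q}\le \eta a<\frac a\beta . \tag{2}$$

## 3 Convergence Analysis

We first state the assumptions (Sec. 3.1). We then show that one step carries a box around the solution into a smaller box (Sec. 3.2). Chaining these steps gives the main result, Theorem 3.4 (Sec. 3.3).

**3.1 Assumptions and Definitions.** The costs are real-valued and Borel, and each $J_m(\cdot,v)$ attains its minimum. Write

$$B_m(v)=\arg\min_zJ_m(z,v),\quad F_m(z,v)=J_m(z,v)-\min J_m(\cdot,v),\quad D_m(z,v)=\operatorname{dist}(z,B_m(v)).$$

The target $x^\star$ is the minimizer of $J$ when the cost is shared, and a Nash equilibrium otherwise.

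**Assumption 1** (Cost structure). *There are $\alpha,r_c>0$ and $0<\mu\le L$ such that one of the following holds for all $m$.*

*(a) $J_m$ is continuous and tends to infinity with $\|z\|$, uniformly over bounded sets of $v$. Moreover, $\mu D_m^\alpha\le F_m\le LD_m^\alpha$ whenever $\|z-x_m^\star\|\le r_c$ and $\|v-x^\star_{-m}\|\le r_c$.*

*(b) $F_m\ge\mu\min(D_m,r_c)^\alpha$ everywhere, and $F_m\le LD_m^\alpha$ whenever $D_m\le r_c$.*

**Assumption 2** (Coupling, as in [1]). *There is a nonnegative matrix $C$ with zero diagonal such that, for all $m$, all $v$, and all $z\in B_m(v)$,*

$$\|z-x_m^\star\|\le b_m(v):=\sum_{j\ne m}C_{mj}\|v_j-x_j^\star\|. \tag{3}$$

A continuous coercive cost that satisfies (3) and has the smooth, strongly convex core of [1] satisfies (a) with $\alpha=2$. Indeed, for $v$ near $x^\star_{-m}$, (3) places the best response inside the core, where its block gradient vanishes. Both (a) and (b) allow kinks and local minima arbitrarily close to $x^\star$, and (b) allows discontinuities.

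**Assumption 3** (Latency). *There are deterministic integers $\tau_{mj}(t)\ge0$ such that, at step $t$, agent $m$ uses $v_j=x_j^{t'}$ for some $t'\in[t-\tau_{mj}(t),t]$. The choice of $t'$ may depend arbitrarily on the past. The samples of step $t$ are drawn afterwards with fresh randomness.*

We call the latency *bounded* if each $\tau_{mj}(t)$ is a constant $\tau_{mj}$, and then write $\bar\tau=\max\tau_{mj}$. For a positive weight vector $w$, let $\|x\|_w=\max_m\|x_m\|/w_m$. Inequalities between vectors or matrices are entrywise.

**Definition 1** (Critical rate). *For bounded latency and $\theta\in(0,1]$, let $C(\theta)_{mj}=C_{mj}\theta^{-1-\tau_{mj}}$. If $0<\rho(C)<1$, let $\theta_\star\in(0,1)$ solve*

$$\rho(C(\theta_\star))=1. \tag{4}$$

*Put $\theta_\star=0$ if $\rho(C)=0$, and $\theta_\star=1$ if $\rho(C)\ge1$.*

The solution exists and is unique, because $\rho$ is continuous and $C(\theta)\ge(\theta'/\theta)C(\theta')$ for $\theta<\theta'$. For a common bound $\tau$ and $\rho(C)<1$, we have $\theta_\star=\rho(C)^{1/(\tau+1)}$.

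**Definition 2** (Admissible radii). *Fix $w>0$, $\epsilon\in(0,1]$, $\Lambda\ge1$, and $R>0$. A positive nonincreasing sequence with $r_t=R$ for $t\le0$ is admissible if, for all $t\ge0$ and all $m$, it satisfies $r_{t-\tau_{mj}(t)}\le\Lambda r_t$ for $j\neq m$ and*

$$(1-\omega)w_mr_t+\omega\Big(\sum_{j\ne m}C_{mj}w_jr_{t-\tau_{mj}(t)}+\epsilon w_mr_t\Big)\le w_mr_{t+1}. \tag{5}$$

Assumptions 1–3 are in force up to Corollary 3.4.2. In all proofs of this section we translate so that $x^\star=0$.

**3.2 Proving Stepwise Contraction.** At every scale $r$, an agent's cost has a well whose depth is of order $r^\alpha$ and whose width is of order $r$.

**Lemma 3.1** (Uniform well). *Fix $w,\epsilon,\Lambda,R$. There are $g>0$ and $h\in(0,1]$ such that, for all $m$, all $r\in(0,R]$, and all $v$ with $\|v_j-x_j^\star\|\le\Lambda w_jr$ for every $j\ne m$:*

*(i) $F_m(z,v)\ge2gr^\alpha$ if $\|z-x_m^\star\|\ge b_m(v)+\epsilon w_mr/2$;*

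*(ii) $F_m(z,v)\le gr^\alpha$ if $D_m(z,v)\le hw_mr$.*

*Proof.* By (3), the points in (i) have $D_m\ge\epsilon w_mr/2$. Under Asm. 1(b) it therefore suffices to take

$$2g=\mu\min\Big(\frac{\epsilon w_{\min}}2,\frac{r_c}R\Big)^\alpha,\qquad hw_{\max}R\le r_c,\qquad L(hw_{\max})^\alpha\le g. \tag{6}$$

Now suppose Asm. 1(a). Let $V$ be the compact set of $v$ allowed when $r=R$. By (3), the best responses to $V$ lie in a fixed ball. Hence $F_m$ is continuous on $\mathbb R^{d_m}\times V$, and it tends to infinity with $\|z\|$ uniformly on $V$. For each $u>0$, the minimum

$$\Delta_m(u)=\min\{F_m(z,v):v\in V,\ \|z\|\ge b_m(v)+u\}$$

is therefore attained, and it is positive by (3). Choose $r_\circ\in(0,R]$ so small that $r\le r_\circ$ implies $\|v\|\le r_c$ and $b_m(v)+w_mr\le r_c/2$.

For (i) there are three cases:

- If $r\le r_\circ$ and $\|z\|\le r_c$, then $F_m\ge\mu(\epsilon w_mr/2)^\alpha$.
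- If $r\le r_\circ$ and $\|z\|>r_c$, then $F_m\ge\Delta_m(r_c/2)$.
- If $r>r_\circ$, then $F_m\ge\Delta_m(\epsilon w_mr_\circ/2)$.

Since $r\le R$, one small $g$ serves all cases and all agents.

For (ii), if $r\le r_\circ$ then $\|z\|\le r_c$, so $F_m\le L(hw_mr)^\alpha\le gr^\alpha$ for small $h$. If $r>r_\circ$, uniform continuity of $F_m$ on compact sets gives $F_m\le gr_\circ^\alpha$ for small $h$. □

The next lemma counts the samples that land in the well. It makes no use of the variance of the importance weights, so its failure probability does not depend on the temperature.

**Lemma 3.2** (One sampling step). *Let $f$ be a Borel function on $\mathbb R^k$, and let $\gamma,b,p>0$. Suppose that $f(z)\ge2\gamma$ for $\|z\|>b$, and that $\{f\le\gamma\}$ has $\mathcal N(x,\sigma^2I)$-measure at least $p$. Then, with probability at least $1-2e^{-pn/8}$, the weighted mean in (1) satisfies*

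$$\|\bar y\|\le b+\frac2p\,e^{-\gamma/\lambda}\big(\|x\|+\sigma(\sqrt k+1)\big). \tag{7}$$

*Proof.* Write $y_l=x+\sigma\xi_l$. By the Chernoff bound, at least $pn/2$ samples have $f\le\gamma$, except with probability $e^{-pn/8}$. The average $\frac1n\sum_l\|\xi_l\|$ has mean at most $\sqrt k$ and is an $n^{-1/2}$-Lipschitz function of $(\xi_l)_l$. By Gaussian concentration it is at most $\sqrt k+1$, except with probability $e^{-n/2}\le e^{-pn/8}$.

Suppose both events hold. Each sample with $\|y_l\|>b$ then has normalized weight at most $\frac2{pn}e^{-\gamma/\lambda}$. The other samples together contribute at most $b$ to $\|\bar y\|$. Summing gives (7). □

**Lemma 3.3** (Stepwise contraction). *Fix $w,\epsilon,\Lambda,R$ and $s>0$. There are $c,\lambda_\circ>0$, depending only on these parameters, the costs, and $C$, with the following property. Let $(r_t)$ be admissible, let $\sigma_t=sr_t$, and let $0<\lambda_t\le\lambda_\circ r_t^\alpha$. Define*

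$$E_t=\{\|x^{t'}-x^\star\|_w\le r_{t'}\text{ for all }t'\le t\}.$$

*If $n$ samples are used at step $t$, then $\mathbb P(E_t\setminus E_{t+1})\le2Me^{-cn}$.*

*Proof.* Condition on a past in $E_t$, and let $v$ be the peer vector of agent $m$. Then $\|v_j\|\le w_jr_{t-\tau_{mj}(t)}\le\Lambda w_jr_t$, so Lemma 3.1 applies with $r=r_t$. Also,

$$b_m(v)\le\sum_{j\ne m}C_{mj}w_jr_{t-\tau_{mj}(t)}\le w_mr_t, \tag{8}$$

where the last inequality follows from (5) and $r_{t+1}\le r_t$.

Consider the ball of radius $hw_mr_t$ about a best response. It lies within distance $3w_mr_t$ of $x_m^t$, and it contains a cube of side $2hw_mr_t/\sqrt{d_m}$. Its sampling probability is therefore at least

$$p:=\min_m\Big(\frac{2hw_m}{s\sqrt{2\pi d_m}}\Big)^{d_m}e^{-9w_m^2/(2s^2)}, \tag{9}$$

which does not depend on $r_t$. Set

$$c=\frac p8,\qquad \lambda_\circ=g\Big/\log\Big(\frac4{p\epsilon}\max_m\Big(1+\frac{s(\sqrt{d_m}+1)}{w_m}\Big)\Big). \tag{10}$$

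Replacing $J_m(\cdot,v)$ by $F_m(\cdot,v)$ does not change (1). Apply Lemma 3.2 with $\gamma=gr_t^\alpha$ and $b=b_m(v)+\epsilon w_mr_t/2$. By (10), the last term of (7) is at most $\epsilon w_mr_t/2$. Thus $\|\bar y\|\le b_m(v)+\epsilon w_mr_t$, except with probability $2e^{-cn}$. By (8) and (5), this gives $\|x_m^{t+1}\|\le w_mr_{t+1}$. A union bound over $m$ finishes the proof. □

**3.3 Bounding the Error Dynamics.** Summing Lemma 3.3 over the steps controls the whole trajectory. For the RMS error we must also control the runs that leave the boxes.

**Theorem 3.4** (Linear contraction of DMBD). *Suppose that the latency is bounded and $\rho(C)<1$. Then there are $\theta\in(0,1)$ and $w>0$ with*

$$(1-\omega)w+\omega\theta\,C(\theta)w<\theta w. \tag{11}$$

*If $\omega=1$, such a $w$ exists for every $\theta\in(\theta_\star,1)$.*

*Fix any such pair, any $\sigma_0>0$, and any positive $R\ge\|x^0-x^\star\|_w$. There are $c,\lambda_\circ,K>0$ such that, for all $N,n\ge1$, DMBD with $\sigma_t=\sigma_0\theta^t$ and any temperatures $0<\lambda_t\le\lambda_\circ(R\theta^t)^\alpha$ satisfies*

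$$\mathbb P\big(\|x^t-x^\star\|_w\le R\theta^t\text{ for }0\le t\le N\big)\ge1-2MNe^{-cn}, \tag{12}$$

$$\big(\mathbb E\|x^N-x^\star\|_w^2\big)^{1/2}\le R\theta^N+Ke^{-cn/5}. \tag{13}$$

*Proof.* For $\theta\in(\theta_\star,1]$ we have $\rho(C(\theta))<1$. Hence $w=\sum_{i\ge0}C(\theta)^i\mathbf 1$ is positive and satisfies $C(\theta)w<w$. This is (11) when $\omega=1$. For general $\omega$, it gives (11) at $\theta=1$, and therefore for $\theta$ slightly below $1$.

Since (11) is strict, the radii $r_t=R\theta^{\max(t,0)}$ are admissible with $\Lambda=\theta^{-\bar\tau}$ and some $\epsilon>0$. Apply Lemma 3.3 with $s=\sigma_0/R$. The event $E_0$ is sure, so summing over $t<N$ gives (12).

For (13), let $Z_k$ be the largest norm among the $Mn$ standard Gaussian vectors drawn at step $k$. Then $\mathbb EZ_k^4\le Mn(d+2)^2$. Because $\bar y$ is a convex combination of samples, no block moves more than $\sigma_kZ_k$ at step $k$. Hence, on $E_t$,

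$$\|x^N\|_w\le W_t:=R\theta^t+\frac1{w_{\min}}\sum_{k=t}^{N-1}\sigma_kZ_k .$$

Minkowski's inequality gives $(\mathbb EW_t^4)^{1/2}\le K_1\sqrt n\,\theta^{2t}$, with $K_1$ independent of $t,N,n$. Splitting at the first failure and using Cauchy–Schwarz,

$$\mathbb E\|x^N\|_w^2\le R^2\theta^{2N}+\sum_{t<N}(\mathbb EW_t^4)^{1/2}\,\mathbb P(E_t\setminus E_{t+1})^{1/2}\le R^2\theta^{2N}+\frac{K_1\sqrt{2Mn}}{1-\theta^2}e^{-cn/2}.$$

Take square roots and note that $n^{1/4}e^{-cn/4}=O(e^{-cn/5})$. □

A constant temperature $\lambda\le\lambda_\circ(R\theta^N)^\alpha$ is allowed, so the theorem applies to the algorithm of [1] without modification. RMS accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ steps with $O(\log(1/\varepsilon))$ samples each. The sample size need not grow with the latency, even when the latency is unbounded.

**Corollary 3.4.1** (Arbitrary latency). *Let $\omega=1$ and $\rho(C)<\varrho<1$. Choose $w>0$ with $Cw<\varrho w$, a positive $R\ge\|x^0-x^\star\|_w$, and $s>0$. Let $\tau_{mj}(t)=t-\pi(t)$ with $\pi$ nondecreasing. Define $k(t)=0$ for $t\le0$ and $k(t+1)=k(\pi(t))+1$ for $t\geq 0$, and put $r_t=R\varrho^{k(t)}$.*

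*There are $c,\lambda_\circ>0$, independent of $\pi$, such that DMBD with $\sigma_t=sr_t$ and $0<\lambda_t\le\lambda_\circ r_t^\alpha$ satisfies*

$$\mathbb P\big(\|x^t-x^\star\|_w\le R\varrho^{k(t)}\text{ for }0\le t\le N\big)\ge1-2MNe^{-cn}. \tag{14}$$

*For a common bound $\tau$, we have $k(t)=\lceil t/(\tau+1)\rceil$ for $t\ge0$. If $\pi(t)\to\infty$ and step $t$ uses at least $c^{-1}\log(2M(t+1)(t+2)/\delta)$ samples, then $x^t\to x^\star$ with probability at least $1-\delta$.*

*Proof.* A suitable $w$ is $(\varrho I-C)^{-1}\mathbf 1$. The function $k$ is nondecreasing by induction, since $k(t+1)-k(t)=k(\pi(t))-k(\pi(t-1))$ for $t\ge1$. Choose $\epsilon>0$ with $Cw+\epsilon w\le\varrho w$. Then

$$(Cw)_mr_{\pi(t)}+\epsilon w_mr_t\le\varrho w_mr_{\pi(t)}=w_mr_{t+1},\qquad r_{\pi(t)}\le r_t/\varrho .$$

So the radii are admissible with $\Lambda=1/\varrho$ for every $\pi$, and Lemma 3.3 gives (14). With the growing sample sizes, the failure probabilities sum to at most $\delta$. Finally, $\pi(t)\to\infty$ forces $k(t)\to\infty$, because a finite limit would satisfy $k_\infty=k_\infty+1$. □

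Under Asm. 1(b) the constants are explicit, and the number of agents enters only through a logarithm.

**Corollary 3.4.2** (Explicit budget). *Let $\omega=1$, $w=\mathbf 1$, $d_m=d_0$, $\tau_{mj}(t)\le\tau$, and $\rho_\infty:=\|C\|_\infty<1$. Let $R>0$, and suppose Asm. 1(b) holds with $r_c\ge R\ge\|x^0-x^\star\|_w$. Put*

$$\theta=\Big(\frac{1+\rho_\infty}2\Big)^{1/(\tau+1)},\qquad p=\Big(\frac{1-\rho_\infty}{28}\Big(\frac\mu{2L}\Big)^{1/\alpha}\Big)^{d_0},$$

$$\sigma_t=\frac{3R\theta^t}{\sqrt{d_0}},\qquad 0<\lambda_t\le\frac{\mu\,\big((1-\rho_\infty)R\theta^t/4\big)^\alpha}{2\log\big(56/(p(1-\rho_\infty))\big)}.$$

*If $n\ge(8/p)\log(2MN/\delta)$, then $\|x^N-x^\star\|_w\le R\theta^N$ with probability at least $1-\delta$.*

*Proof.* Take $\epsilon=(1-\rho_\infty)/2$ and $\Lambda=2$. The radii $R\theta^{\max(t,0)}$ are admissible, because $\rho_\infty\theta^{-\tau}+\epsilon\le(\rho_\infty+\epsilon)\theta^{-\tau}=\theta$. In (6) take $g=\frac\mu2(\epsilon/2)^\alpha$ and $h=\frac\epsilon2(\mu/2L)^{1/\alpha}$. With $s=3/\sqrt{d_0}$, the quantity in (9) equals $(2h/(3\sqrt{2\pi e}))^{d_0}\ge(h/7)^{d_0}=p$. The maximum in (10) is at most $7$. The proof of Lemma 3.3 now applies with this $p$. □

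The results so far require a low temperature. The analysis of [1] can also be sharpened at any temperature, using the same ingredients: its Lemmas 3.1 and 3.2 and its variance bound (23). We take these as hypotheses.

**Proposition 3.5** (Any temperature). *Suppose Asm. 2 holds, and the realized delays are nonrandom and at most $\tau$. Let $U_{-1}\supseteq U_0\supseteq\cdots$ be events with $U_{-1}$ sure; in [1] these are the in-basin events. Suppose that on $U_t$ each agent takes the step*

$$x_m^{t+1}=x_m^t-\eta_t\big(\nabla G_{m,t}(x_m^t)+\zeta_{m,t}\big),$$

*and that the following hold with nonrandom constants.*

- *On $U_t$, the function $G_{m,t}$ is $C^2$ with $0\prec a_{m,t}I\preceq\nabla^2G_{m,t}\preceq\beta_{m,t}I$ on a convex set containing $x_m^t$ and a critical point $\tilde b$.*
- *On $U_t$, we have $D_m(\tilde b,v)\le\psi_{m,t}$, where $v$ is the agent's peer vector.*
- *$\mathbb E[\|\zeta_{m,t}\|^2\mathbf 1_{U_t}]\le\nu_{m,t}$ and $0<\eta_t\beta_{m,t}<1$.*

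*Let $\Gamma_m=\max_{t<N}\sqrt{(1+\beta_{m,t}/a_{m,t})/2}$. Suppose that $\Gamma_m(Cw)_m\le\varrho w_m$ for all $m$, where $w>0$ and $\varrho<1$. Then*

$$\max_m\frac{\big(\mathbb E[\|x_m^N-x_m^\star\|^2\mathbf 1_{U_{N-1}}]\big)^{1/2}}{w_m}\le R\vartheta^N+f, \tag{15}$$

*where $R=\|x^0-x^\star\|_w$ and*

$$\vartheta=\Big(1-(1-\varrho^2)\min_{m,t}\eta_ta_{m,t}\Big)^{\frac1{2(\tau+1)}},\qquad f=\frac4{1-\varrho}\max_{m,t}\frac{\Gamma_m\psi_{m,t}+\sqrt{\nu_{m,t}}/a_{m,t}}{w_m}.$$

*Proof.* Drop the indices. We have $\nabla G(x)=H(x-\tilde b)$, where the averaged Hessian $H$ is symmetric with spectrum in $[a,\beta]$. For $u\in[a/\beta,1]$ and real $X,Y$, Cauchy–Schwarz against the unit vector $(\sqrt{1-u^2},u)$ gives

$$((1-u)X+uY)^2\le\frac{1-u}{1+u}X^2+Y^2\le\frac{\beta-a}{\beta+a}X^2+Y^2 .$$

Applying this in an eigenbasis of $H$ yields $\|x-\beta^{-1}\nabla G(x)\|^2\le\frac{\beta-a}{\beta+a}\|x\|^2+\|\tilde b\|^2$. The point $x-\eta\nabla G(x)$ is the convex combination of $x$ and $x-\beta^{-1}\nabla G(x)$ with weights $1-\eta\beta$ and $\eta\beta$. Therefore

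$$\|x-\eta\nabla G(x)\|^2\le(1-\chi)\|x\|^2+\chi\Gamma_m^2\|\tilde b\|^2,\qquad\chi=\frac{2\eta a\beta}{a+\beta}\in[\eta a,1). \tag{16}$$

Bound (15) holds at time $0$. Assume it at all times up to $t$. By (3) and Minkowski's inequality,

$$\frac{\Gamma_m}{w_m}\big(\mathbb E[\|\tilde b\|^2\mathbf 1_{U_t}]\big)^{1/2}\le\varrho R\vartheta^{t-\tau}+\frac{1+\varrho}2f .$$

Insert this in (16) and use the triangle inequality in $\mathbb R^2$ and in $L^2$. The weighted error of agent $m$ at time $t+1$ is then at most

$$R\vartheta^t\sqrt{1-\chi+\chi\varrho^2\vartheta^{-2\tau}}+f\sqrt{1-\chi+\chi(1+\varrho)^2/4}+\frac{\eta\sqrt\nu}{w_m}.$$

The first root is at most $\vartheta^{-\tau}\sqrt{1-\chi(1-\varrho^2)}\le\vartheta$. The second root is at most $1-\chi(1-\varrho)/4$. The last term is at most $\chi(1-\varrho)f/4$. This closes the induction. □

Condition (2) implies the hypothesis with $w=\mathbf 1$. For a condition number $\kappa=\beta/a$, the tolerated row sum rises from less than $1/\kappa$ to $\sqrt{2/(1+\kappa)}$. The floor $f$ has no latency term.

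**3.4 Theory Limitations.** Theorem 3.4 needs a low temperature, and its schedule uses upper bounds on the coupling and the latency. Proposition 3.5 has no temperature restriction, but it does not estimate the probability of $U_{N-1}$.

Assumption 1 replaces the subgaussian tails of [1] by continuity and coercivity, or by a cost gap. Some pointwise condition is unavoidable, since $B_m$ depends on the values of $J_m$ on null sets that sampling never visits.

The budget in Corollary 3.4.2 is exponential in the block dimension. No method based on cost evaluations avoids this, by the standard needle example. For $L>4$ and $\|u\|\le1$, the cost $\min\{L\|z-u\|^2,\,2\|z\|^2+2\}$ satisfies Asm. 1(b) with $\mu=1$ and $\alpha=2$. It equals $2\|z\|^2+2$ unless $\|z-u\|^2<6/(L-4)$. For $u$ uniform in the unit ball, a method making $Q$ evaluations therefore outputs a point of this small ball with probability at most $(Q+1)(6/(L-4))^{d_0/2}$.

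## 4 Hard Instance Design

To test whether Theorem 3.4 can be improved, we give the agents unlimited samples and let them pool what they learn. This section defines the resulting class of methods and builds a cost that is hard for all of them.

**4.1 Competing Methods.** The latency is bounded from here on.

**Definition 3** (Slice method). *A slice method with budget $Q$ starts at $x^0=0$ with a random seed. At each step $t=0,\dots,N-1$, each agent $m$ chooses $Q$ peer vectors $v$ and is shown the entire function $J(\cdot,v)$ for each. Let $\mathcal H_t$ consist of the seed and everything shown to any agent before step $t$; for $t\le0$ it is the seed alone. Each block $v_j$ chosen by agent $m$ at step $t$ must be a measurable function of $\mathcal H_{t-\tau_{mj}}$. The output $x^N$ is a measurable function of $\mathcal H_N$.*

Under maximal delays, DMBD is a slice method with $Q=1$, for any sample sizes, schedules, and step sizes. So are exact best response and its variants with momentum or with extrapolation of the peers' plans.

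**4.2 The Cost.** Let $C\ge0$ have zero diagonal and $\rho(C)>0$, and fix $\theta\in(0,\theta_\star)$. Then $\rho(C(\theta))>1$. By the Perron–Frobenius theorem, there is a nonzero $w\ge0$ such that, for all sufficiently small $\epsilon\in(0,1/2)$,

$$w\le(1-2\epsilon)\,C(\theta)w. \tag{17}$$

Let $S=\{m:w_m>0\}$. Since $C$ has zero diagonal, $|S|\ge2$.

Split each block into $T$ pieces $x_{m,1},\dots,x_{m,T}\in\mathbb R^{\bar d}$. Given unit vectors $u_{m,i}$, define

$$a_{m,i}=w_m\theta^i,\qquad x^\star_{m,i}=a_{m,i}u_{m,i}.$$

Let $\Theta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1-2\epsilon]$ and to $0$ on $[1-\epsilon,\infty)$. For $m\in S$ and $1\le i\le T$, define the gate $\phi_{m,i}$ and the activation $A_{m,i}$ by

$$\phi_{m,i}=\Theta\Big(\frac{\|x_{m,i}-x^\star_{m,i}\|}{a_{m,i}}\Big),\qquad A_{m,i}=1-\prod_{j\in S\setminus\{m\}}\big(1-\phi_{j,\,i-1-\tau_{mj}}\big),$$

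with the convention $\phi_{j,i}=1$ for $i\le0$. The shared cost is

$$J(x)=\|x\|^2-2\sum_{m\in S}\sum_{i=1}^TA_{m,i}\,\phi_{m,i}\,\langle x_{m,i},x^\star_{m,i}\rangle. \tag{18}$$

Apart from the first few pieces, the well at $x^\star_{m,i}$ appears only after some peer has located an earlier piece. Until then, an exhaustive search by agent $m$ cannot find it.

**Lemma 4.1** (The cost is admissible). *The cost $J$ is $C^\infty$, $J-\|x\|^2$ is bounded, and $J=\|x-x^\star\|^2-\|x^\star\|^2$ near $x^\star$. Its unique minimizer is $x^\star$. It satisfies Asm. 1(a), and Asm. 2 with the given matrix $C$.*

*Proof.* The first three claims follow directly from (18). If $\phi_{m,i}>0$, then $\|x_{m,i}-x^\star_{m,i}\|<a_{m,i}$, so $\langle x_{m,i},x^\star_{m,i}\rangle>0$. Thus every summand in (18) is nonnegative, and

$$\|x_{m,i}\|^2-2A_{m,i}\phi_{m,i}\langle x_{m,i},x^\star_{m,i}\rangle\ge\|x_{m,i}\|^2-2\langle x_{m,i},x^\star_{m,i}\rangle_+\ge-a_{m,i}^2. \tag{19}$$

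The last inequality is strict unless $x_{m,i}=x^\star_{m,i}$, and both are equalities at $x=x^\star$. So $x^\star$ is the unique minimizer.

We now check (3). If $m\notin S$, then $B_m(v)=\{0\}=\{x_m^\star\}$. Let $m\in S$ and $z\in B_m(v)$. The piece $z_i$ minimizes

$$y\mapsto\|y\|^2-2A_{m,i}\,\phi_{m,i}(y)\langle y,x^\star_{m,i}\rangle-A'\phi_{m,i}(y), \tag{20}$$

where $A_{m,i}$ and $A'$ depend only on $v$. Here $A'\ge0$, because the activations of the other agents are affine and nondecreasing in $\phi_{m,i}$, and they multiply nonnegative quantities.

First, $\|z_i-x^\star_{m,i}\|\le a_{m,i}$ in all cases. This is clear if $\phi_{m,i}(z_i)>0$. Otherwise, comparison with $y=0$ in (20) gives $z_i=0$.

Second, if $A_{m,i}=1$ then $z_i=x^\star_{m,i}$. By (19), this point uniquely minimizes the sum of the first two terms of (20), and it also minimizes the third.

Put $e_{j,i}=\|v_{j,i}-x^\star_{j,i}\|$ for $i\ge1$, and $e_{j,i}=0$ for $i\le0$. If $A_{m,i}<1$, then every $j\in S\setminus\{m\}$ has $i-1-\tau_{mj}\ge1$ and

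$$e_{j,i-1-\tau_{mj}}>(1-2\epsilon)w_j\theta^{i-1-\tau_{mj}}.$$

By (17), $\sum_jC_{mj}e_{j,i-1-\tau_{mj}}\ge a_{m,i}$ in that case. Hence, whatever the value of $A_{m,i}$,

$$\|z_i-x^\star_{m,i}\|\le\sum_{j\ne m}C_{mj}\,e_{j,i-1-\tau_{mj}} .$$

Taking Euclidean norms over $i$ gives (3). Assumption 1(a) now follows from the remark after Asm. 2. □

## 5 Optimality Results

**5.1 Threshold and Rate.** Put $\ell(t)=0$ for $t\le0$. For $t\ge1$, put $\ell(t)=(\tau+1)\lceil t/(\tau+1)\rceil$ if all $\tau_{mj}$ equal $\tau$, and $\ell(t)=t+\bar\tau$ otherwise. In both cases $\ell$ is nondecreasing, and

$$\ell(t+1)\ge\ell(t-\tau_{mj})+1+\tau_{mj}\qquad(t\ge0). \tag{21}$$

A *rotation* of a cost is its composition with an orthogonal map in each block. Rotations preserve Asms. 1 and 2, together with their constants.

**Theorem 5.1** (Minimax lower bound). *Let $C\ge0$ have zero diagonal and $\rho(C)>0$. Fix latency bounds $\tau_{mj}$, integers $N,Q\ge1$, and $\delta\in(0,1)$. There is a shared cost with all the properties in Lemma 4.1, and with $x^\star\ne0$, for which the following holds. For every slice method with budget $Q$, there is a rotation of the cost on which, with probability at least $1-\delta$,*

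$$\|x_m^N-x_m^\star\|\ge(1-\delta)\,\theta_\star^{\,\ell(N)}\,\|x_m^0-x_m^\star\|\qquad\text{for all }m. \tag{22}$$

*Proof.* Choose $\theta<\theta_\star$ close to $\theta_\star$, then $\epsilon$ small, then $T>\ell(N)$ large, so that (17) holds and

$$(1-\epsilon)^2\big(\theta^{2\ell(N)}-\theta^{2T}\big)\ge(1-\delta)^2\theta_\star^{2\ell(N)}. \tag{23}$$

Draw the $u_{m,i}$ independently and uniformly from the unit sphere of $\mathbb R^{\bar d}$. The resulting costs (18) are rotations of one another.

*A simulated run.* Let $J^{[k]}$ be (18) with only the summands $i\le k$. It depends only on the $u_{j,i}$ with $i\le k$. Run the method, but answer the queries of step $t$ with slices of $J^{[\ell(t+1)]}$. In this run, $\mathcal H_t$ is a function of the seed and of the $u_{j,i}$ with $i\le\ell(t)$.

For $j\in S$, call the following vectors *blind guesses* of $x^\star_{j,i}$:

- each piece $v_{j,i}$ chosen by an agent $m\ne j$ at step $t$ with $i>\ell(t-\tau_{mj})$;
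- each output piece $x^N_{j,i}$ with $i>\ell(N)$.

A blind guess $y$ is independent of $u_{j,i}$. Say that it *hits* if $\|y-x^\star_{j,i}\|<(1-\epsilon)a_{j,i}$. In that case $y\ne0$, and $u_{j,i}$ is within $1-\epsilon$ of the line spanned by $y$. So $\langle u_{j,i},y/\|y\|\rangle^2>\epsilon$. By Markov's inequality, this has probability at most $1/(\epsilon\bar d)$. There are at most $2NQM^2T$ blind guesses. Taking $\bar d\ge2NQM^2T/(\epsilon\delta)$, none of them hits with probability at least $1-\delta$.

*The simulation is faithful.* Suppose no blind guess hits, and consider a slice requested by agent $m$ at step $t$. We claim that every summand $(j,i)$ of (18) with $i>\ell(t+1)$ vanishes on the whole slice.

If $j\ne m$, then $v_{j,i}$ is a blind guess, so $\phi_{j,i}=0$. If $j=m$, then (21) gives

$$i-1-\tau_{mj'}>\ell(t-\tau_{mj'})\ge0\qquad\text{for all }j'\in S\setminus\{m\}.$$

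All gates in $A_{m,i}$ are thus evaluated at blind guesses, so $A_{m,i}=0$.

Every simulated answer therefore equals the true slice of $J$. By induction on $t$, the simulated run coincides with the true run.

*The error.* On the same event, for $m\in S$,

$$\|x_m^N-x_m^\star\|^2\ge(1-\epsilon)^2w_m^2\sum_{i=\ell(N)+1}^T\theta^{2i}\ge(1-\epsilon)^2\big(\theta^{2\ell(N)}-\theta^{2T}\big)\|x_m^\star\|^2 .$$

With (23) and $x^0=0$, this is (22). For $m\notin S$ the right side of (22) is zero. By Fubini's theorem, some fixed choice of the $u_{m,i}$ gives (22) with probability at least $1-\delta$ over the seed. □

Since (22) holds block by block, it holds in every weighted maximum norm. Comparing with Sec. 3.3, with $\omega=1$ and $R=\|x^0-x^\star\|_w$, gives three conclusions.

- If $\rho(C)\ge1$, no slice method guarantees any fixed contraction factor below $1$ over any horizon. The threshold in Theorem 3.4 is exact.
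- If $0<\rho(C)<1$, the best guaranteed factor over $N$ steps lies between $\theta_\star^{N+\bar\tau}$ and $\theta_\star^N$. The optimal rate is $\theta_\star$, and DMBD approaches it.
- If, in addition, the latency bound is a common $\tau$ as in [1], the infimum of guaranteed factors is exactly $\rho(C)^{\lceil N/(\tau+1)\rceil}$. DMBD approaches it by Corollary 3.4.1.

These are worst-case statements over all dimensions. The dimension of the hard instance grows with $N$.

**5.2 Sample Size.** The forms of (12) and (13) cannot be improved on any cost.

**Proposition 5.2** (Sharpness in $n$). *Let $\sigma_t=\sigma_0\theta^t$ with $\theta\in(0,1)$. There is $c'>0$, depending only on $\theta,\omega,\sigma_0$, and $Rw_{\max}$, with the following property. For all costs, temperatures, delays, and $N,n\ge1$, the probability in (12) is at most $(1-e^{-c'n})^{MN}$, and*

$$\big(\mathbb E\|x_1^N-x_1^\star\|^2\big)^{1/2}\ge\omega\sigma_0e^{-c'n}.$$

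*Proof.* Let $\Phi$ be the standard normal distribution function, and write each sample as $x_m^t+\sigma_t\xi$. Put $K_0=3Rw_{\max}/(\omega\sigma_0)$. Suppose all $n$ vectors $\xi$ of agent $m$ at step $t$ have first coordinate at least $K_0$. Then the agent moves by at least $3Rw_m\theta^t$, so the event in (12) fails. These $MN$ events are independent, and each has probability $\Phi(-K_0)^n$. This proves the first claim.

For the second claim, take a unit vector $e$ with $\langle e,x_1^0-x_1^\star\rangle\ge0$, and put $K_0'=1+\sum_{t\ge1}t\theta^t$. Require that all vectors $\xi$ of agent $1$ satisfy $\langle e,\xi\rangle\ge K_0'$ at step $0$, and $\langle e,\xi\rangle\ge-t$ at each step $t\ge1$. This has probability at least $\big(\Phi(-K_0')\prod_{t\ge1}\Phi(t)\big)^n$, and the infinite product is positive. On this event,

$$\langle e,x_1^N-x_1^\star\rangle\ge\omega\sigma_0\Big(K_0'-\sum_{t\ge1}t\theta^t\Big)=\omega\sigma_0 .$$

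Taking $c'$ large enough gives both claims. □

Thus, in the setting of Theorem 3.4, the limiting RMS error is $e^{-\Theta(n)}$. For a fixed problem, a sample size of order $\log(N/\delta)$ is necessary and sufficient for the event in (12) to have probability $1-\delta$.

## 6 Conclusion

At low temperature, the behavior of DMBD is governed by the matrix $C(\theta)$. The algorithm contracts to the exact solution whenever $\rho(C)<1$, at any rate $\theta<1$ with $\rho(C(\theta))<1$, up to a residual that is exponentially small in the sample size. Latency slows the contraction but creates no bias. In the worst case, no method that searches its own block against delayed peer plans tolerates stronger coupling or attains a better rate.
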